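# Digital control of nonlinear negative imaginary systems using hybrid integrator-gain systems: exact gain margins and irregular sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time hybrid integrator-gain systems (HIGS) are known to stabilize minimal linear negative imaginary (NI) plants whose DC loop gain is below one. We extend this result to multivariable nonlinear NI plants that are zero-state detectable and have a storage function growing faster than the output. A DC loop gain defined from steady states gives the exact gain margin for global asymptotic stability, for all positive integrator frequencies. For analytic continuous-time plants in this class, the same margin is attained with an explicit jittered clock, which is independent of the plant and may be arbitrarily slow. For detectable linear NI plants with quadratic storage, no pole at the origin and DC loop gain below one, we determine when sufficiently small integrator frequencies give exponential stability uniformly over all asynchronous clocks with intervals at most $\Delta$. This happens exactly when $\Delta$ is less than half the period of every undamped mode.

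## I. INTRODUCTION

A hybrid integrator-gain system (HIGS) integrates its input while its input-output pair lies in a sector, and acts as a gain when the pair would otherwise leave it [1], [2]. It has less phase lag than a linear integrator, which makes it useful in precision motion control. Discrete-time versions with two and three modes were proposed in [3] and [4].

Negative imaginary (NI) systems [5] model structures with colocated force inputs and position outputs. Under suitable assumptions, a positive feedback loop of linear NI systems is stable exactly when its DC loop gain is below one. The nonlinear NI property is dissipativity with respect to the supply rate $u^T\dot y$ [6]. A discrete-time form, inherited under zero-order hold (ZOH) sampling, is given in [7].

The two subjects were connected in continuous time in [8]. In discrete time, Shi and Petersen [9, Theorem 2] proved the following. A minimal single-input single-output linear NI plant $G(z)$ with no pole at $z=1$ is asymptotically stabilized by a HIGS whose integrator frequency $\omega$ and gain $\kappa$ satisfy $0<\omega\le\kappa<1/G(1)$. Shi, Dadkhah, Petersen and Moheimani [10] recently extended this to multivariable plants and to the trimodal HIGS. Both papers treat linear plants, with all channels on one periodic clock, and they assume minimality after sampling.

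For nonlinear plants, [7, Theorem 1] assumes that a composite Lyapunov function is positive definite. The continuous-time results in [11], [12] make similar assumptions, together with a strictness condition on one subsystem. Steady-state characteristics have been used in place of the DC gain by Angeli [13], van der Schaft [14], and Ghallab and Petersen [15], all in continuous time. These are the closest precedents for the gain condition below. However, a continuous-time HIGS can fail to stabilize a nonlinear NI plant even when its gain is small (Section IV-C). The digital problem therefore needs its own analysis.

This paper has three main results.

1. For nonlinear multivariable NI plants satisfying a growth condition, we give stability conditions that are necessary and sufficient, except for at most one gain on each ray of gain matrices. For zero-state detectable plants, the gain margin is determined by steady states alone (Theorem 2). The plant may be lossless, and the condition $\omega\le\kappa$ is not needed. This contains [9, Theorem 2] and [10, Theorem 3].
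2. If such a plant is an analytic continuous-time system, one explicit clock allows all the hypotheses to be checked before sampling (Theorem 3). No periodic clock has this property.
3. For linear plants and sufficiently small integrator frequencies, we find the sharp bound on the intervals of arbitrary asynchronous clocks. Below this bound, the guaranteed exponential decay rate does not deteriorate as the intervals shrink (Theorem 4).

Section II describes the plant and the controller. Section III states and proves the results, Section IV gives three examples, and Section V concludes the paper.

*Notation:* $\mathbb N$ is the set of nonnegative integers and $\imath=\sqrt{-1}$. The Euclidean norm is $\|\cdot\|$, and $\|y\|_K=(y^TKy)^{1/2}$ for $K>0$. For a matrix with real spectrum, $\lambda_{\max}$ is its largest eigenvalue. A loop is globally asymptotically stable (GAS) if its origin is Lyapunov stable and attracts every solution.

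## II. PRELIMINARIES

### A. NI systems

We consider plants of the form

$$x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k),\tag{1}$$

or

$$\dot x=f(x,u),\qquad y=h(x),\tag{2}$$

where $x\in\mathbb R^n$, $u,y\in\mathbb R^p$ and $h(0)=0$. In (1), $f$ and $h$ are continuous. In (2), $f$ is locally Lipschitz and $h$ is $C^1$.

**Definition 1** ([6], [7]). The plant (1) is NI if there is a continuous positive definite $V$ such that $V(x_{k+1})-V(x_k)\le u_k^T(y_{k+1}-y_k)$ for all $x_k,u_k$. The plant (2) is NI if there is a $C^1$ positive definite $V$ such that $\dot V\le u^T\dot y$ along all solutions.

Let $\phi_t(x,u)$ be the state reached at time $t$ from $x$ under the constant input $u$. Here $t\in\mathbb N$ for (1) and $t\ge0$ for (2). For an NI plant,

$$t\mapsto V(\phi_t(x,u))-u^Th(\phi_t(x,u))\quad\text{is nonincreasing.}\tag{3}$$

**Assumption 1.** $V(x)/(1+\|h(x)\|)\to\infty$ as $\|x\|\to\infty$.

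This holds whenever $h$ is linear and $V$ is bounded below by a positive definite quadratic form. It makes $V-u^Th$ radially unbounded for each $u$. By (3), motions under constant inputs then exist for all positive times and are bounded.

**Definition 2.** A pair $(u,y)$ is a *steady state* if there is an $x$ with $h(\phi_t(x,u))=y$ for all $t$. The plant is *zero-state detectable* if $h(\phi_t(x,0))\equiv0$ implies $\phi_t(x,0)\to0$.

A constant input may have several steady-state outputs, and the state need not be at rest in a steady state.

### B. Discrete-time hybrid integrator-gain systems

A HIGS has a gain $\kappa>0$ and an integrator frequency $\omega>0$. Given its state $z$ and input $e$, put $v=z+\omega e$. The bimodal HIGS [3], [9] has the update

$$z^+=\begin{cases}v,& ve\ge v^2/\kappa\quad\text{(integrator mode)},\\ \kappa e,&\text{otherwise}\quad\text{(gain mode)},\end{cases}\tag{4}$$

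and its output is $z^+$. The trimodal HIGS [4], [10] differs only in setting $z^+=0$ when $ve<0$ (zeroing mode). All results below hold for both versions.

A multi-HIGS consists of $p$ such elements in parallel, with parameters $\kappa_i,\omega_i$ and gain matrix $K=\operatorname{diag}(\kappa_1,\dots,\kappa_p)$. Its positive feedback interconnection with (1) is

$$e_k=y_k,\qquad u_k=z_{k+1}.\tag{5}$$

## III. MAIN RESULTS

### A. Strict dissipation property of the HIGS

For one update, let $\delta=z^+-z$ and $\rho=\kappa e-z^+$, and define

$$D=\frac{(\kappa e-z)^2-(\kappa e-z^+)^2}{2\kappa}=e\delta-\frac{(z^+)^2-z^2}{2\kappa}.$$

The step-advanced NI property proved in [9], [10] is the inequality $D\ge0$. We need a stronger form.

**Theorem 1.** *Every HIGS update satisfies*

$$D\ge\frac{\delta^2}{2\kappa}+\frac{\omega\rho^2}{\kappa^2},\tag{6}$$

$$|z^+|\le\max\{|z|+\omega|e|,\ |\delta|\}.\tag{7}$$

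*Moreover, $z=\kappa e$ implies $z^+=z$.*

*Proof:* Since $\kappa e-z=\rho+\delta$, we have $2\kappa D=\delta^2+2\delta\rho$. For (6), it suffices to show that $\delta\rho\ge\omega\rho^2/\kappa$.

**Case 1.** Integrator mode. The sector condition reads $z^+\rho\ge0$, that is, $\kappa e\rho\ge\rho^2$. Since $\delta=\omega e$, (6) follows. Also, $|z^+|\le|z|+\omega|e|$.

**Case 2.** Gain mode. Here $\rho=0$, so (6) holds. If $ze\le0$, then $|z^+|\le|\delta|$. If $ze>0$, then $0<ve<v^2/\kappa$, so $|z^+|=\kappa|e|<|v|=|z|+\omega|e|$.

**Case 3.** Zeroing mode. Here $\delta=-z$, $\rho=\kappa e$ and $-ze>\omega e^2$. Hence $\delta\rho\ge\omega\rho^2/\kappa$, and (7) is immediate.

Finally, if $z=\kappa e$, then $D\le0$ by its definition, and (6) forces $\delta=0$. ∎

### B. A DC loop gain for nonlinear NI systems

Define

$$\sigma(K)=\{\lambda\in\mathbb R: Ky=\lambda u\text{ for some steady state }(u,y)\text{ with }u\ne0\},$$

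$$\Lambda(K)=\sup\big(\sigma(K)\cup\{0\}\big),\qquad \gamma(K)=\sup_{x\ne0}\frac{\|h(x)\|_K^2}{2V(x)}.$$

We call $\Lambda(K)\in[0,\infty]$ the *DC loop gain*. For $p=1$, it is $\kappa$ times the supremum of the positive steady-state ratios $y/u$. All three objects scale by $\alpha$ when $K$ is replaced by $\alpha K$, $\alpha>0$.

The Lyapunov function used in [7], [9], [10] can be written as

$$\begin{aligned}W(x,z)&=V(x)-z^Th(x)+\tfrac12z^TK^{-1}z\\&=V(x)-\tfrac12\|h(x)\|_K^2+\tfrac12\|Kh(x)-z\|_{K^{-1}}^2.\end{aligned}\tag{8}$$

Under Assumption 1, it is positive definite and radially unbounded when $\gamma(K)<1$. The next lemma verifies this inequality from steady states, without knowledge of $V$. The function $\mu$ in the proof is a transform of Legendre type; compare [14].

**Lemma 1.** *If (1) or (2) is NI and satisfies Assumption 1, then $\gamma(K)\le\Lambda(K)$.*

*Proof:* Write $\Lambda=\Lambda(K)$ and assume that it is finite. Let

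$$\mu(r)=\max_x\big(r\|h(x)\|_K-V(x)\big),\qquad r\in\mathbb R.$$

The maximum exists by Assumption 1. The function $\mu$ is convex, hence locally Lipschitz, and $\mu(0)=0$.

Let $r>0$ be a point at which $\mu$ is differentiable and $\mu'(r)>0$. Every maximizer $x$ satisfies $\mu(r')\ge\mu(r)+(r'-r)\|h(x)\|_K$ for all $r'$. Therefore $\|h(x)\|_K=\mu'(r)$ for every maximizer.

Fix a maximizer $x$, and put $y=h(x)$, $u=rKy/\mu'(r)\neq0$ and $x_t=\phi_t(x,u)$. By (3) and the Cauchy–Schwarz inequality,

$$\mu(r)=u^Ty-V(x)\le u^Th(x_t)-V(x_t)\le r\|h(x_t)\|_K-V(x_t)\le\mu(r).$$

Equality holds throughout. Thus $x_t$ is also a maximizer, so $\|h(x_t)\|_K=\|y\|_K$, and moreover $y^TKh(x_t)=\|y\|_K^2$. These two identities give $h(x_t)=y$. Hence $(u,y)$ is a steady state and $\mu'(r)/r\in\sigma(K)$.

It follows that $\mu'(r)\le\Lambda r$ for almost every $r>0$. Integration gives

$$r\|h(x)\|_K-V(x)\le\mu(r)\le\tfrac12\Lambda r^2\qquad\text{for all }x\text{ and all }r\ge0.$$

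If $\Lambda=0$, this forces $h\equiv0$. Otherwise, take $r=\|h(x)\|_K/\Lambda$ to obtain $\|h(x)\|_K^2\le2\Lambda V(x)$. ∎

**Remark 1.** Consider a linear NI plant $(A,B,C)$ with $V=\frac12x^TPx$, $P>0$. Suppose that $I-A$ (in discrete time) or $A$ (in continuous time) is nonsingular, and let $G_0$ be $G(1)$ or $G(0)$, respectively. Averaging a bounded motion over time shows that the steady states are the pairs $(u,G_0u)$. By (3), the unique minimizer $P^{-1}C^Tu$ of $V(x)-u^TCx$ is an equilibrium, so $G_0=CP^{-1}C^T$. Thus $\sigma(K)$ is the spectrum of $KG_0$, and $\gamma(K)=\Lambda(K)=\lambda_{\max}(KG_0)$.

### C. Stability for the interconnection of a nonlinear NI system and a multi-HIGS

**Theorem 2.** *Suppose that (1) is NI and satisfies Assumption 1. Consider the loop (5) with any $\kappa_i>0$ and $\omega_i>0$.*

*(a) If every solution converges to the origin, then the plant is zero-state detectable, $1\notin\sigma(K)$ and $\gamma(K)\le1$.*

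*(b) If the plant is zero-state detectable, $1\notin\sigma(K)$ and $\gamma(K)<1$, then the loop is GAS.*

*(c) The loop is GAS if the plant is zero-state detectable and $\Lambda(K)<1$. Moreover, the loop with gain matrix $\alpha K$ is GAS for every $\alpha\in(0,1)$ if and only if the plant is zero-state detectable and $\Lambda(K)\le1$.*

*Proof:* Let $D_{i,k}$ be the value of $D$ in channel $i$ at step $k$. The NI inequality with $u_k=z_{k+1}$ and the two expressions in (8) give

$$W(x_{k+1},z_{k+1})\le W(x_k,z_{k+1})=W(x_k,z_k)-\sum_{i=1}^pD_{i,k}.\tag{9}$$

So $W$ is nonincreasing along solutions.

(a) Take a motion with constant input $u$ and constant output $y$ such that $u=Ky$. By the last assertion of Theorem 1, it is a closed-loop solution with $z\equiv u$. If all such solutions converge to the origin, then $1\notin\sigma(K)$ and the plant is zero-state detectable. If $\gamma(K)>1$, then $W(x,Kh(x))<0$ for some $x$. The solution from this point cannot approach the origin, where $W=0$.

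(b) The function $W$ is continuous, positive definite and radially unbounded. Hence the origin is stable, all solutions are bounded, and along each solution $W$ decreases to some $W_\infty\ge0$. Summing (9) and using (6) yields

$$z_{k+1}-z_k\to0,\qquad Ky_k-z_{k+1}\to0.\tag{10}$$

The map (4) is discontinuous, so we pass to the limit only in the plant equation. Choose $k_j\to\infty$ with $(x_{k_j},z_{k_j})\to(\bar x,\bar u)$. By (10), the continuity of $f$ and induction on $t$,

$$(x_{k_j+t},z_{k_j+t})\to(\phi_t(\bar x,\bar u),\bar u)\qquad\text{for each }t\in\mathbb N.$$

Consequently $Kh(\phi_t(\bar x,\bar u))=\bar u$ and $W(\phi_t(\bar x,\bar u),\bar u)=W_\infty$ for all $t$.

Since $1\notin\sigma(K)$, we have $\bar u=0$. Zero-state detectability gives $\phi_t(\bar x,0)\to0$. Thus $W_\infty=0$, and the solution converges to the origin.

(c) If $\Lambda(K)<1$, then $1\notin\sigma(K)$, and $\gamma(K)<1$ by Lemma 1. So (b) applies. This also proves the "if" part, since $\Lambda(\alpha K)=\alpha\Lambda(K)$. Conversely, detectability is necessary by (a). If $\Lambda(K)>1$, choose $\lambda\in\sigma(K)$ with $\lambda>1$. Then $1\in\sigma(K/\lambda)$, and (a) shows that the loop is not GAS for $\alpha=1/\lambda$. ∎

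**Remark 2.** Parts (a) and (b) decide every case except $\gamma(K)=1$, which occurs at most once on each ray $\{\alpha K\}$. For the linear plants of Remark 1, this case implies $1\in\sigma(K)$ and is also decided. In particular, [9, Theorem 2] and [10, Theorem 3] follow. Given a positive definite $W$, the convergence argument is of the same type as that of [7, Theorem 1]. Lemma 1 is what turns it into an exact steady-state test.

### D. Stability for analytic plants under jittered sampling

Periodic sampling can destroy zero-state detectability at every sampling period, as Section IV-B shows. We therefore turn to the plant (2) and give each channel its own clock.

A *clock* for channel $i$ is a sequence $t_{i,0}\le0<t_{i,1}<t_{i,2}<\cdots$ tending to infinity, with intervals $\tau_{i,k}=t_{i,k}-t_{i,k-1}$. At time $t_{i,k}$, $k\ge1$, the held input $u_i$ is replaced by its HIGS update, with

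$$z=u_i(t_{i,k}^-),\qquad e=y_i(t_{i,k}),\qquad\kappa=\kappa_i,\qquad\omega=\nu_i\tau_{i,k}.$$

As in [3], the constant $\nu_i>0$ is the integrator frequency per unit time. The state of this *sampled-data loop* is $(x,u)$, with $u$ right-continuous.

By (3), $W(x(t),u(t))$ is nonincreasing between updates. By (6) and (8), an update of channel $i$ lowers it by at least

$$\frac{\delta^2}{2\kappa_i}+\frac{\nu_i\tau_{i,k}\,\rho^2}{\kappa_i^2}.\tag{11}$$

Here $\delta$ is the jump of $u_i$, and $\rho=\kappa_iy_i-u_i$ just after the jump. The contributions of simultaneous updates add.

We use the intervals

$$\tau_{i,k}=T_i+\varepsilon_i\sum_{j=1}^\infty2^{-j}\cos(k\theta_j),\qquad\theta_j=\pi^{j+1},\tag{12}$$

where $0<\varepsilon_i<T_i$ and the offsets $t_{i,0}$ are arbitrary. The mean interval $T_i$ may be arbitrarily large and the jitter $\varepsilon_i$ arbitrarily small. Jitter has been used before to remove pathological sampling in linear filtering [18].

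Put $N=n+p+1$. Given a pattern $\tau\in(0,\infty)^N$, let $t_0=0$ and $t_l=\tau_1+\dots+\tau_l$. Call $\tau$ *revealing* for channel $i$ if the following holds for every $(x,u)$: whenever $h_i(\phi_t(x,u))$ takes the same value at $t_0,\dots,t_N$, it is constant for all $t\ge0$. The dimension count in the next proof follows Aeyels [16] and Sontag [17].

**Lemma 2.** *Suppose that (2) is NI and satisfies Assumption 1, and that $f$ and $h$ are real analytic. Then each channel $i$ has a revealing pattern $\tau^*$ with the following property. For each $\eta>0$ there is an $L(\eta)$ such that every interval of length $L(\eta)$ in $[0,\infty)$ contains $N+1$ consecutive instants of the clock (12) whose pattern is within $\eta$ of $\tau^*$.*

*Proof:* We first show that almost every pattern is revealing. Put $\xi=(x,u)$ and $g(t,\xi)=h_i(\phi_t(x,u))-h_i(x)$. This function is analytic on $(0,\infty)\times\mathbb R^{n+p}$.

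If a pattern is not revealing, there is a $\xi$ such that $g(\cdot,\xi)\not\equiv0$ vanishes at $t_1,\dots,t_N$. These zeros have finite orders $r_1,\dots,r_N$, so

$$\partial_t^{r_l-1}g(t_l,\xi)=0,\qquad\partial_t^{r_l}g(t_l,\xi)\ne0,\qquad l=1,\dots,N.$$

For fixed orders, the implicit function theorem shows that these conditions define a manifold of dimension $n+p<N$ in the variables $(t_1,\dots,t_N,\xi)$. Its projection onto $(t_1,\dots,t_N)$ has measure zero. There are countably many choices of orders, which proves the claim.

Next, on the torus $(\mathbb R/2\pi\mathbb Z)^\infty$, define the continuous map $\Phi$ with components

$$\Phi_l(\beta)=T_i+\varepsilon_i\sum_{j=1}^\infty2^{-j}\cos(\beta_j+l\theta_j),\qquad l=1,\dots,N.$$

Then $(\tau_{i,k+1},\dots,\tau_{i,k+N})=\Phi(k\theta)$.

The Jacobian determinant of $\Phi$ with respect to $\beta_1,\dots,\beta_N$ is a nonzero multiple of $\det[\sin(\beta_j+l\theta_j)]$. In this trigonometric polynomial, the coefficient of $e^{\imath(\beta_1+\dots+\beta_N)}$ is $(2\imath)^{-N}\det[e^{\imath l\theta_j}]$. It is nonzero by the Vandermonde formula. Thus the image of $\Phi$ has nonempty interior, and it contains a revealing pattern $\tau^*$.

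Since $\pi$ is transcendental, the numbers $2\pi,\theta_1,\theta_2,\dots$ are rationally independent. By Kronecker's theorem, every forward orbit of the rotation by $\theta$ is dense in the torus. By compactness, $k\theta$ therefore visits each nonempty open set with bounded gaps in $k$. Apply this to the preimage under $\Phi$ of the $\eta$-ball around $\tau^*$, and use $\tau_{i,k}\le T_i+\varepsilon_i$. ∎

**Theorem 3.** *Suppose that (2) is NI and satisfies Assumption 1, and that $f$ and $h$ are real analytic. Let every channel use a clock of the form (12), with any $\nu_i>0$. Then assertions (a)–(c) of Theorem 2 hold for the sampled-data loop. Here $\sigma$, $\Lambda$ and zero-state detectability refer to the continuous-time plant.*

*Proof:* The proofs of (a) and (c) are unchanged. For (b), stability, boundedness and the existence of $W_\infty$ follow as before. The intervals are bounded away from zero, so (11) shows that $\delta$ and $\rho$ tend to zero in every channel.

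Let $\Gamma$ be the set of limit points of $(x(t),u(t))$ as $t\to\infty$. It is nonempty and compact, and $W=W_\infty$ on it. Suppose that $a_j\to\infty$ and $(x(a_j),u(a_j))\to(\bar x,\bar u)$. The number of updates in a time interval of fixed length is bounded, so $u(a_j+t)\to\bar u$ uniformly for bounded $t\ge0$. Gronwall's inequality then gives

$$(x(a_j+t),u(a_j+t))\to(\phi_t(\bar x,\bar u),\bar u)\tag{13}$$

uniformly for bounded $t\ge0$.

Hence $\Gamma$ is forward invariant under the semiflow $(x,u)\mapsto(\phi_t(x,u),u)$. Let $\Gamma_0\subseteq\Gamma$ be a minimal nonempty compact forward invariant set. Every forward orbit in $\Gamma_0$ is dense in $\Gamma_0$, and $u$ has a constant value $\bar u$ on it.

Fix a channel $i$, a point $(\bar x,\bar u)\in\Gamma_0$ and times $a_j$ as in (13). For $\eta>0$, Lemma 2 supplies $N+1$ sampling instants in each interval $[a_j,a_j+L(\eta)]$. Pass to a subsequence along which their positions relative to $a_j$ converge. Using (13) and $\rho\to0$, we obtain a point $(x^\eta,\bar u)\in\Gamma_0$ and a pattern within $\eta$ of $\tau^*$ whose partial sums $t_l^\eta$ satisfy

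$$\kappa_ih_i(\phi_{t_l^\eta}(x^\eta,\bar u))=\bar u_i,\qquad l=0,\dots,N.$$

Let $\eta\to0$. By compactness, the same equations hold for some $(x^*,\bar u)\in\Gamma_0$ and the pattern $\tau^*$. This pattern is revealing, so $\kappa_ih_i=\bar u_i$ on the forward orbit of $(x^*,\bar u)$. By density, the identity holds on all of $\Gamma_0$.

Since $i$ was arbitrary, $Kh=\bar u$ on $\Gamma_0$. As in Theorem 2, $1\notin\sigma(K)$ gives $\bar u=0$, and zero-state detectability gives $W_\infty=0$. ∎

### E. Exponential stability for linear plants under arbitrary sampling

We now allow the clocks to be arbitrary, with no positive lower bound on their intervals. A uniform decay rate does not follow from (11) alone, because its second term vanishes in the gain mode and its first term is of second order in the jump. The additional ingredient is (7), which prevents $|u_i|$ from growing quickly. The use of Wirtinger's inequality in Step 3 below comes from irregular sampling theory [19].

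**Theorem 4.** *Let $\dot x=Ax+Bu$, $y=Cx$ be NI with a quadratic storage function. Suppose that $A$ is nonsingular, $(A,C)$ is detectable and $\lambda_{\max}(KG(0))<1$. Let $\Omega$ be the largest modulus of a purely imaginary eigenvalue of $A$, with $\Omega=0$ if there is none. Fix $\Delta>0$.*

*(a) If $\Delta\Omega<\pi$, there are constants $\nu_0,c,M>0$ such that*

$$\|(x(t),u(t))\|\le Me^{-c\nu_{\min}t}\|(x(0),u(0))\|,\qquad t\ge0,$$

*for all $\nu_i\in(0,\nu_0]$ and all clocks with intervals at most $\Delta$. Here $\nu_{\min}=\min_i\nu_i$.*

*(b) If $\Delta\Omega\ge\pi$, there are clocks with intervals at most $\Delta$ for which the loop is not asymptotically stable, whatever the HIGS parameters.*

*Proof:* (a) By Remark 1, $W$ is a positive definite quadratic form. Write $W(t)$ for its value along a solution. The class of clocks is invariant under time shifts. It therefore suffices to find $L>0$ and $c_0,\nu_0\in(0,1)$ such that, for all admissible frequencies, clocks and solutions,

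$$W(L)\le(1-c_0\nu_{\min})W(0).$$

Suppose that no such constants exist. The loop is positively homogeneous. So for each integer $j\ge2$ there are frequencies $\nu_i\le j^{-2}$, admissible clocks and a solution with

$$W(0)=1,\qquad W(j)>1-\nu_{\min}/j.$$

We suppress the dependence on $j$ and write $o(1)$ for uniform bounds that vanish as $j\to\infty$. There is an $R$, independent of $j$, that bounds all $|u_i|$ and $|y_i|$. By (11), the updates of channel $i$ in $(0,j]$ satisfy

$$|\delta|\le(2\kappa_i/j)^{1/2},\qquad\sum\tau_{i,k}\,\rho^2\le\kappa_i^2/j.\tag{14}$$

**Step 1.** *The input is almost constant on a long interval.* Iterating (7) gives, for $0\le t'\le t\le j$,

$$|u_i(t)|\le|u_i(t')|+(2\kappa_i/j)^{1/2}+\nu_iR(j+\Delta)=|u_i(t')|+o(1).\tag{15}$$

Divide $[0,j]$ into $J=\lfloor\sqrt j\rfloor$ equal intervals. On one of them, say $[a,b]$, the sum $\sum_i|u_i|$ decreases by at most $pR/J$. By (15), no term can increase by more than $o(1)$, so $|u_i(a)|-|u_i(b)|=o(1)$ for every $i$. Applying (15) on $[a,t]$ and $[t,b]$ gives $|u_i(t)|=|u_i(a)|+o(1)$ throughout $[a,b]$.

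By (14), $u_i$ can change sign only when $|u_i|=o(1)$. Hence $u(t)=u(a)+o(1)$ on $[a,b]$.

Shift $a$ to time zero, and note that $b-a\to\infty$. Along a subsequence, the solutions converge uniformly on bounded intervals to a motion $(\phi_t(\bar x,\bar u),\bar u)$ on which $W\equiv1$.

**Step 2.** *Each component $r_i$ of $r(t)=KC\phi_t(\bar x,\bar u)-\bar u$ has a zero in every interval $[t,t+\Delta]$, $t\ge0$.* If not, there are $t\ge0$ and $\eta>0$ such that $|r_i|\ge2\eta$ on $[t,t+\Delta+\eta]$. For large $j$, every update of channel $i$ in $(t,t+\Delta+\eta]$ then has $|\rho|\ge\eta$. The last of these updates occurs after $t+\eta$, so their intervals $\tau_{i,k}$ sum to at least $\eta$. The sum in (14) is then at least $\eta^3$, which is impossible for large $j$.

**Step 3.** *The limit motion decays.* This motion is bounded and $A$ is nonsingular. Hence $\phi_t(\bar x,\bar u)=x^*(t)+w(t)$, where $w(t)\to0$ and $x^*$ is a motion under the input $\bar u$ that is a trigonometric polynomial with frequencies in $[-\Omega,\Omega]$.

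Put $q=KCx^*-\bar u$. By almost periodicity, there are times $a_l\to\infty$ such that $r(a_l+\cdot)\to q$ uniformly on $[0,\infty)$. So each $q_i$ also has a zero in every interval $[t,t+\Delta]$, $t\ge0$.

Suppose that $q_i\not\equiv0$. Its zeros are then isolated, and consecutive zeros are at most $\Delta$ apart. Between them, Wirtinger's inequality gives $\int q_i^2\le(\Delta/\pi)^2\int\dot q_i^2$. Taking time averages $\langle\cdot\rangle$ and using Parseval's identity, we obtain

$$0<\langle q_i^2\rangle\le(\Delta/\pi)^2\langle\dot q_i^2\rangle\le(\Delta\Omega/\pi)^2\langle q_i^2\rangle.$$

This contradicts $\Delta\Omega<\pi$, so $q\equiv0$.

Thus $(\bar u,K^{-1}\bar u)$ is a steady state, and $\bar u=0$ because $1\notin\sigma(K)$. Detectability gives $x^*(t)\to0$. Hence $\phi_t(\bar x,0)\to0$, contradicting $W\equiv1$.

(b) Let $\zeta$ be an eigenvector of $A$ for $\imath\Omega$, and consider the free motion $x(t)=\operatorname{Re}(e^{\imath\Omega t}\zeta)$. Each output component vanishes on an arithmetic progression with step $\pi/\Omega\le\Delta$. Use these progressions as the clocks. Every sample is zero, so this motion and all its multiples are closed-loop solutions with $u\equiv0$. ∎

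## IV. EXAMPLES

### A. A nonlinear spring under periodic sampling

Consider $m\ddot q+s(q)=u$, $y=q$, where $s$ is $C^1$, $s(0)=0$ and $0<a\le s'\le b$. Apply ZOH sampling with period $T<\pi\sqrt{m/b}$. The sampled plant is NI with the mechanical energy as storage function [7], and Assumption 1 holds.

Suppose that $u$ and the samples $q(kT)$ are constant. Then $w(t)=q(t+T)-q(t)$ vanishes at $0$ and $T$, and solves $m\ddot w+c(t)w=0$ with $c(t)\le b$. Sturm's comparison theorem gives $w\equiv0$, so $q$ is $T$-periodic. The function $\dot q$ solves an equation of the same type and has two zeros $T$ apart, so $\dot q\equiv0$.

The plant is therefore zero-state detectable, and its steady states satisfy $s(y)=u$. By Theorem 2, the exact gain margin is $\inf_{y\ne0}s(y)/y$, for every $\omega>0$.

### B. A chain of hardening springs

Consider $\ell$ undamped masses in a row, attached to a wall at one end. Spring $j$ exerts the force $s_j(d)=a_jd+b_jd^3$ at extension $d$, where $a_j>0$ and $b_j\ge0$. The input is a force on the last mass and the output is its position. This plant is analytic and NI, and it satisfies Assumption 1.

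If $u$ and $y$ are constant, the last spring has constant tension, so the preceding mass is at rest. By induction, all masses are at rest and $y=\sum_js_j^{-1}(u)$. Thus the plant is zero-state detectable and

$$\Lambda(\kappa)=\kappa\sum_{j=1}^\ell\frac1{a_j}.$$

Evaluating the quotient defining $\gamma$ at rest, with extensions $\eta/a_j$ and $\eta\to0$, gives $\gamma(\kappa)\ge\Lambda(\kappa)$. By Theorem 3, the loop with the clock (12) is GAS if $\Lambda(\kappa)<1$, and is not GAS if $\Lambda(\kappa)>1$.

The linear example in [9] has $\ell=2$, $a_1=2$, $a_2=1$ and $\kappa=0.6$. With the clock (12), this gain remains globally stabilizing for all masses, all cubic coefficients $b_j\ge0$ and all mean sampling intervals.

Periodic sampling cannot give such a result. For $\ell=1$ and $b_1>0$, the period of free oscillation decreases continuously to zero as the amplitude grows. For every sampling period $T$, some nonzero oscillation therefore has a half-period that divides $T$. Started at $y=0$, it produces only zero samples. No controller that remains at rest under zero measurements can damp it.

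### C. Failure of the continuous-time HIGS

Let $x\in\mathbb R^2$ and

$$\dot x=\|x\|^2\begin{bmatrix}0&1\\-1&0\end{bmatrix}\big(x-u\nabla h(x)\big),\qquad h(x)=\sqrt{1+x_1^2+2x_2^2}-1.$$

With $V=\frac12\|x\|^2$, we have $\dot V=u\dot y$, and Assumption 1 holds.

If $y$ is constant, so is $V$, and hence so is $x$. Then $x=0$ or $x=u\nabla h(x)$. Since $\|\nabla h\|\le\sqrt2$, steady states satisfy $|y|\le\sqrt2\|x\|\le2|u|$. The plant is zero-state detectable because $h$ is positive definite. By Theorem 3, the digital loop is GAS for every $\kappa<1/2$ and $\nu>0$.

A continuous-time HIGS remains in its gain mode $u=\kappa y$ as long as $\nu y^2>\kappa y\dot y$ [2]. For this plant,

$$|\dot y|=\frac{\|x\|^2|x_1x_2|}{1+y}\le\frac{\|x\|^2y}{\sqrt2}.$$

The gain-mode condition thus holds for all sufficiently small $x\ne0$. In that mode, $V-\frac12\kappa h^2$ is conserved, and this function is positive definite near the origin. A solution that starts with small $x\ne0$ and $u=\kappa y$ therefore stays in the gain mode and does not converge to the origin. The continuous-time loop fails to be asymptotically stable for every $\kappa,\nu>0$.

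## V. CONCLUSION AND FUTURE WORK

For zero-state detectable nonlinear NI plants satisfying Assumption 1, steady states determine the exact gain margin of a discrete-time multi-HIGS. For analytic plants in this class, an explicit jittered clock attains the margin of the unsampled plant at any mean sampling rate. For the linear plants of Theorem 4 and sufficiently small integrator frequencies, the sharp bound on arbitrary asynchronous sampling intervals is $\pi/\Omega$.

The boundary case $\gamma(K)=1$ is not decided in general for nonlinear plants. Theorems 2 and 3 provide no decay rate, and the constants in Theorem 4 come from a compactness argument and are not explicit. Computable bounds for these constants, and the effect of computation delay, are left for future work.
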